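# Robust CUR Decomposition: Optimal Sampling and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of computing a Robust CUR decomposition of $D=L+S\in\mathbb R^{n\times n}$, where $L$ is $\mu$-incoherent of rank $r$ and $S$ corrupts at most a fraction $\alpha$ of each row and column. Let $\rho=\alpha\mu r$. For $\rho\le 1/20$ and any condition number, we recover $L$ to any prescribed accuracy as a CUR decomposition with exactly $r$ columns and rows. Apart from the work on one small submatrix, this takes $O(nr(1+\log n/\log(1/\rho)))$ operations. Earlier guarantees in this outlier model have leading term at least $nr^3$ times logarithms. We prove a matching lower bound for all adaptive randomized algorithms, which settles the complexity of high-accuracy recovery for $\mu\ge2$ and $\mu r\le n^{1/4}$. For fixed $\rho<1/4$ and $\mu r=n^{o(1)}$, we also find the sharp number of columns that must be sampled: $(2+o(1))\,r\log n/\log\frac1{4\rho(1-\rho)}$.

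## 1. Introduction

A matrix $L$ of rank $r$ is determined by a few of its own columns and rows. If $C$ and $R$ consist of $r$ columns and $r$ rows whose intersection $U$ is invertible, then $L=CU^{-1}R$. In video background subtraction and face modeling, however, one observes $D=L+S$, where $S$ is sparse but may have arbitrarily large entries. Recovering $L$ from $D$ is the Robust PCA (RPCA) problem.

Cai, Hamm, Huang and Needell [3] introduced Robust CUR decompositions for this task. They sample columns and rows uniformly, clean them with the RPCA algorithm AltProj [19], and assemble the results. For $n\times n$ matrices with bounded incoherence and condition number, their main theorem gives error $\varepsilon\sigma_r(L)$ in $O(nr^3\log n\log(n/\varepsilon))$ operations.

The matrix $L$ has only about $2nr$ parameters. We determine how close to this number the sampling and the computation can be brought.

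### 1.1. Main Ideas

We solve RPCA only on a small random submatrix, the *seed*. Its singular vectors are then used to draw $k$ sets of $r$ columns by volume sampling. Each set spans the column space of $L$. A given row has no outlier in a given set with probability at least about $1-\rho$, so every row can be recovered by a vote among $k$ interpolants.

Forming these interpolants would cost $kr^2$ operations per row. Instead, we vote on one random linear functional of them, at cost $kr$. We then use the winner to find and repair the few corrupted entries of the first column set by bisection. The total work outside the seed is proportional to the number of entries read.

### 1.2. Main Contributions

1. We give a Robust CUR algorithm with tolerance $\alpha\le1/(20\mu r)$ whose leading cost is linear in $r$ and independent of the condition number and the accuracy (Theorem 3.2).
2. If $\alpha$ is smaller by a factor of order $\log(2r)$, recovery is exact after finitely many operations (Theorem 3.3).
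3. We prove that the leading cost is optimal up to a constant factor (Theorem 3.4 and Corollary 3.5).
4. We prove that the number of sampled columns is optimal up to a factor $1+o(1)$ (Theorem 3.6).

### 1.3. Prior Art

The table compares guarantees for $n\times n$ matrices, each at its largest admissible $\alpha$. Constants are omitted, $\kappa$ is the condition number, and $\mathcal L=\log(n\kappa/\varepsilon)$.

| Method | Tolerance | Entries read | Operations |
|---|---|---|---|
| AltProj [19] | $1/(\mu r)$ | $n^2$ | $n^2r^2\mathcal L$ |
| PG-RMC [7] | $1/(\mu r)$ | $\mu^2r^2n\log^2 n\,\mathcal L^2$ | $\mu^2r^3n\log^2n\,\mathcal L^2$ |
| Robust CUR [3] | $1/(\kappa^2\mu r)$ | $\kappa^2\mu rn\log n$ | $r^3n\log n\,\mathcal L$ (bounded $\mu,\kappa$) |
| Theorem 3.2 | $1/(\mu r)$ | $rn\log n+(\mu r\log n)^2$ | $rn\log n+(\mu r\log n)^3\mathcal L$ |

The factor $1/r$ in the tolerance of [3] is absent from its theorem statement, but its proof needs it to apply AltProj. The guarantees of [21] depend polynomially on $\kappa$. Iterative CUR methods with good empirical performance appear in [2, 4, 12].

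Uniform entry sampling needs $\Omega(\mu rn\log n)$ entries even when $S=0$ [5]. We remove the factor $\mu$ from the leading term by sampling in two rounds, whereas [3, 7] use one. Adaptivity was known to reduce the dependence on coherence in the absence of outliers [16].

The closest algorithm in design is the $\ell_1$ filtering of Liu, Lin, Wei and Su [17], from which we take the idea of recovering a seed and extending it. They extend by $\ell_1$ regression and report a cost of $O(nr^2)$. Their recovery argument concerns randomly placed outliers and is qualitative in the extension step. Incoherence bounds for random submatrices that do not involve $\kappa$ appear in [18].

Several other ingredients are classical. Interpolation on random minimal subsets is the idea of RANSAC [9], and bounding its failure probability through the query marginals is standard for smooth codes [15]. Random linear fingerprints are due to Freivalds [10] and were used to correct matrix products in [11]. Our seed solver adapts the thresholding and Neumann series argument of [19]. The lower bounds are in the spirit of those for noisy queries [8].

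## 2. Preliminaries and Layout

We write $A=W_A\Sigma_AV_A^T$ for a compact SVD and $\|A\|_\infty$ for the largest absolute entry. Logarithms are natural. The matrices $L,S\in\mathbb R^{m\times n}$ are fixed before any sampling, $\operatorname{rank}L=r\ge1$, and $N=m+n$. We assume

$$\max_i\|W_L(i,:)\|_2^2\le\frac{\mu r}m,\qquad \max_j\|V_L(j,:)\|_2^2\le\frac{\mu r}n,\tag{A1}$$

$$\max_i\|S(i,:)\|_0\le\alpha n,\qquad \max_j\|S(:,j)\|_0\le\alpha m.\tag{A2}$$

The parameters $r,\mu,\alpha$ are known, and $\rho=\alpha\mu r\in(0,1/4]$. The iterative seed solver also needs crude bounds on the singular values. After rescaling, these read

$$1/K\le\sigma_r(L)\le\sigma_1(L)\le1.\tag{A3}$$

Only $\log K$ enters the cost.

We count exact arithmetic operations, square roots, comparisons, entry reads and uniform random draws. Theorem 3.2 uses a single SVD, of size $s\times s$, which is counted as $O(s^3)$ as usual.

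Let $h(p)=-\frac12\log(4p(1-p))$. Given $\xi\in(0,1/50]$ and $\delta\in(0,1)$, set

$$s=\Big\lceil\frac{3\log(8N/\delta)}{\xi^2\alpha}\Big\rceil,\quad d=(1+\xi)\alpha s,\quad \ell=\frac{\mu r}{(1-\xi)s},\quad \bar\rho=(1+3\xi)\rho,\quad \Lambda=\frac{16Ns}\delta .$$

For $x\in\{m,n\}$, let $k_x$ be the least odd integer that is at least $\log(8x/\delta)/h(\bar\rho)$. Note that $d\ell=\frac{1+\xi}{1-\xi}\rho$. Also $rk_x\le s$, because $1/\alpha\ge4r$ and $h(\bar\rho)>0.12$.

**Definition 2.1.** An *$(\ell,d)$-split* of $Y\in\mathbb R^{s\times s}$ is a decomposition $Y=M+S_0$ such that $\operatorname{rank}M=r$, all rows of $W_M$ and $V_M$ have squared norm at most $\ell$, and each row and column of $S_0$ has at most $d$ nonzero entries.

Besides the scalar Chernoff and Hoeffding bounds, we use two known results.

**Theorem 2.2** (Matrix Chernoff bounds [20, Theorem 1.1]). *Let $X$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $c$. Suppose the eigenvalues of $\mathbb EX$ lie in $[\nu_0,\nu_1]$. Then, for $\xi\in(0,1)$ and $t\ge\nu_1$,*

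$$\mathbb P\big(\lambda_{\min}(X)\le(1-\xi)\nu_0\big)\le re^{-\xi^2\nu_0/(2c)},\qquad \mathbb P\big(\lambda_{\min}(X)=0\big)\le re^{-\nu_0/c},$$

$$\mathbb P\big(\lambda_{\max}(X)\ge t\big)\le r(e\nu_1/t)^{t/c}.$$

**Theorem 2.3** (Volume sampling [1, 13]). *Let $V\in\mathbb R^{s\times r}$ have orthonormal columns. Then $\mathbb P(B)=\det V(B,:)^2$ defines a distribution on the $r$-subsets of $[s]$, and*

$$\mathbb P(j\in B)=\|V(j,:)\|_2^2,\qquad \mathbb E\|V(B,:)^{-1}\|_F^2\le r(s-r+1).$$

*A sample is obtained in $O(sr^2)$ operations by repeating the following $r$ times: pick a row with probability proportional to its squared norm, and project all rows orthogonally to it.*

### 2.1. Organization

Section 3 states the algorithms and results. Section 4 proves the properties of the sampled submatrices. Appendices A and B prove Theorem 3.2, Appendix C treats exact recovery, and Appendix D proves optimality.

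## 3. Main Results

### 3.1. What the Seed Inherits

Draw $I\in[m]^s$ and $J\in[n]^s$ uniformly with replacement. Put $Y=D(I,J)$ and $M=L(I,J)$.

**Lemma 3.1.** *Assume (A1) and (A2). With probability at least $1-\delta/4$:*

1. *each row of $S(:,J)$ and each column of $S(I,:)$ has at most $d$ nonzero entries;*
2. *$Y=M+S(I,J)$ is an $(\ell,d)$-split;*
3. *$\sigma_r(M)\ge2\sigma_r(L)/\Lambda$.*

### 3.2. Robust CUR Decomposition by Voting

Let $\operatorname{clip}_\zeta$ truncate each entry to $[-\zeta,\zeta]$. Given $\varepsilon\in(0,1)$, set $\omega=\varepsilon K^{-3}\Lambda^{-13}$ and $\tau=\Lambda^4\omega$.

**Algorithm 1: Robust CUR by voting**

1. Draw $I,J$ and read $Y=D(I,J)$.
2. Set $X=0$ and $\zeta=1$. While $\zeta>\omega/(K\Lambda^2)$, put $\lambda=8d\zeta$ and update
$$Z\leftarrow X+\operatorname{clip}_\zeta(Y-X),\qquad X\leftarrow Z-\lambda^2Z(Z^TZ+\lambda^2\mathrm{Id})^{-1},\qquad\zeta\leftarrow0.93\,\zeta.$$
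Let $\widehat M$ be a best rank-$r$ approximation of the final $X$.
3. Let $\widehat W,\widehat V$ be orthonormal bases of the column and row spaces of $\widehat M$.
4. Compute $(\widehat C,J_1)=\mathrm{Vote}(D,J,\widehat V,k_m)$ and $(\widehat R^T,I_1)=\mathrm{Vote}(D^T,I,\widehat W,k_n)$.
5. Return $\widehat C$, $\widehat U=\widehat C(I_1,:)$ and $\widehat R$.

For the subroutine, fix the binary tree obtained by repeatedly halving $[r]$. Its $2r-1$ nodes are subsets $Q\subseteq[r]$, and its depth is $\lceil\log_2r\rceil$. For $u\in\mathbb R^r$, let $u_Q$ agree with $u$ on $Q$ and vanish elsewhere.

**Algorithm 2: $\mathrm{Vote}(D,J,\widehat V,k)$**

1. Draw independent volume samples $B_1,\dots,B_k$ from $\widehat V$. Put $J_t=J(B_t)$ and read $D(:,J_t)$.
2. Draw $z$ uniformly from $[-1,1]^r$. For all $t$ and $Q$, compute $T_t=\widehat V(B_1,:)\widehat V(B_t,:)^{-1}$ and $g_{t,Q}=T_t^Tz_Q$.
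3. For each row $i$, with $a_t=D(i,J_t)^T$:
   - Choose $t^*$ such that $g_{t^*,[r]}^Ta_{t^*}$ is the median of the $k$ numbers $g_{t,[r]}^Ta_t$.
   - Set $\widehat C(i,:)=a_1^T$ and visit the root of the tree.
   - A visited node $Q$ *passes* if $|g_{t^*,Q}^Ta_{t^*}-z_Q^Ta_1|\le\tau$. If an internal node fails, visit both children. If a leaf $\{q\}$ fails, set $\widehat C(i,q)=T_{t^*}(q,:)a_{t^*}$.
4. Return $\widehat C$ and $J_1$.

**Theorem 3.2.** *Assume (A1)–(A3) and $\alpha\le1/(20\mu r)$. Algorithm 1 reads the $s\times s$ seed, at most $rk_m$ columns and at most $rk_n$ rows of $D$. With probability at least $1-\delta$, the following hold.*

1. *The factors $\widehat C\in\mathbb R^{m\times r}$ and $\widehat R\in\mathbb R^{r\times n}$ agree with $D(:,J_1)$ and $D(I_1,:)$ at all uncorrupted entries.*
2. *The matrix $\widehat U$ is invertible, and*
$$\|L-\widehat C\widehat U^{-1}\widehat R\|_F\le\varepsilon\,\sigma_r(L).$$
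3. *The number of operations is*
$$O\Big(r(mk_m+nk_n)+s^3\log\frac{KNs}{\varepsilon\delta}\Big).$$

For example, take $\alpha=1/(20\mu r)$, $\xi=1/50$ and $\delta=1/N$. Then $O(r\log N)$ columns and rows are read in full, and the cost is $O(Nr\log N+(\mu r\log N)^3\log(KN/\varepsilon))$.

### 3.3. Exact Recovery

With slightly fewer outliers, the seed is an entrywise median of ordinary CUR approximations of $Y$. This removes all dependence on the singular values and the accuracy.

**Theorem 3.3.** *Assume (A1), (A2) and $\rho\le1/(50\log(32r))$. Replace Step 2 of Algorithm 1 by the median procedure of Appendix C, and set $\tau=0$. With probability at least $1-2\delta$, the algorithm returns $L=\widehat C\widehat U^{-1}\widehat R$ exactly, after $O(r(mk_m+nk_n)+s^3\log(s/\delta))$ operations.*

### 3.4. Optimality

In this subsection $m=n\to\infty$ and $\mu\ge2$. An algorithm *succeeds* if its output satisfies $\|L-\widehat L\|_2\le\sigma_r(L)/(7\sqrt n)$. The lower bounds allow randomization, adaptive sampling and unlimited computation. They remain valid if the algorithm is told the singular values within a factor of two.

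**Theorem 3.4.** *Let $\mu r\le\sqrt n$ and $\rho\le1/4$. Suppose an algorithm reads at most*
$$\frac{nr}{26}\Big(1+\frac{\log n}{\log(1/\rho)}\Big)$$
*entries. Then it succeeds with probability $o(1)$ on some input satisfying (A1), (A2) and $\kappa(L)\le2$.*

**Corollary 3.5.** *Let $\mu r\le n^{1/4}$, $\rho\le1/20$, $K\ge2$, $\varepsilon\le1/(7\sqrt n)$ and $K/\varepsilon\le n^{O(1)}$. Consider recovery under (A1)–(A3) with spectral error at most $\varepsilon\sigma_r(L)$ and probability at least $1-1/n$. The optimal number of entries read and the optimal number of operations are both*
$$\Theta\Big(nr\Big(1+\frac{\log n}{\log(1/\rho)}\Big)\Big).$$

When whole columns are sampled, the leading constant can be identified. The same statement holds for rows by transposition.

**Theorem 3.6.** *Fix $\rho\in(0,1/4)$ and $\gamma\in(0,1)$, and let $\mu r=n^{o(1)}$. Put*
$$q^*=\frac{r\log n}{h(\rho)}=\frac{2r\log n}{\log\frac1{4\rho(1-\rho)}}.$$

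1. *Under (A1) and (A2), $L$ can be recovered exactly with probability $1-o(1)$ from $(1+o(1))q^*$ columns, as many rows, and a seed of side $n^{o(1)}$. If $\rho\le1/20$ and (A3) holds, Algorithm 1 attains any accuracy $\varepsilon$ from these samples.*
2. *An algorithm that reads at most $(1-\gamma)q^*$ columns and at most $n^{\gamma/2}$ rows succeeds with probability $o(1)$ on some input satisfying (A1), (A2) and $\kappa(L)=1$.*

The row budget in part 2 covers both the rows and the seed of part 1, so the two bounds match.

**Remark 3.7.** We claim no efficient seed solver for $1/20<\rho<1/4$. Outside the range of Corollary 3.5, the seed cost may dominate and is not claimed to be optimal. As in [3], the model has no dense noise. The powers of $\Lambda$ are crude, and floating-point behavior is not studied.

## 4. Passing Properties to Submatrices

### 4.1. Uniform Samples

*Proof of Lemma 3.1.* The number of nonzero entries in a row of $S(:,J)$ is binomial with mean at most $\alpha s$. It exceeds $d$ with probability at most $e^{-\xi^2\alpha s/3}\le\delta/(8N)$. The same holds for each column of $S(I,:)$.

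The matrix $\Gamma=V_L(J,:)^TV_L(J,:)$ has mean $(s/n)\mathrm{Id}$ and is a sum of independent terms of norm at most $\mu r/n$. By Theorem 2.2, $\lambda_{\min}(\Gamma)\ge(1-\xi)s/n$ except with probability $re^{-\xi^2s/(2\mu r)}\le r\delta/(8N)$. The same argument applies to $W_L(I,:)$. The total failure probability is at most $(N+2r)\delta/(8N)\le\delta/4$.

On the remaining event, $M=W_L(I,:)\Sigma_LV_L(J,:)^T$ has rank $r$, and
$$\sigma_r(M)\ge\frac{(1-\xi)s}{\sqrt{mn}}\,\sigma_r(L)\ge\frac{2\sigma_r(L)}\Lambda.$$
Its row space has the orthonormal basis $V_L(J,:)\Gamma^{-1/2}$, whose rows have squared norm at most $\ell$. The column space is treated in the same way. ∎

In particular, on this event every row of $L(:,J)$ lies in the row space of $M$.

### 4.2. Volume Samples

Call $B\subseteq[s]$ *clean for row $i$* if $S(i,J(B))=0$.

**Lemma 4.1.** *Suppose the conclusions of Lemma 3.1 hold. Let $\widehat M$ have rank at most $r$ and satisfy*
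$$\|\widehat M-M\|_2\le\omega\,\sigma_r(M),\qquad0\le\omega\le\Lambda^{-13}.\tag{4.1}$$
*Then $\widehat M$ has rank $r$, and:*

1. *every $y$ in the row space of $M$ satisfies $\|y-\widehat V\widehat V^Ty\|_2\le\omega\|y\|_2$;*
2. *with probability at least $1-\delta/8$, for every $i\in[m]$, more than half of $B_1,\dots,B_{k_m}$ are clean for row $i$.*

*Proof.* The rank statement follows from Weyl's inequality. Write $y=M^Tv$ with $\|v\|_2\le\|y\|_2/\sigma_r(M)$. The vector $\widehat M^Tv$ lies in the range of $\widehat V$ and is within $\omega\|y\|_2$ of $y$. This proves part 1.

The two row spaces have equal dimension, so part 1 implies that their orthogonal projectors differ by at most $\omega$ in norm. Thus $\|\widehat V(j,:)\|_2^2\le\ell+\omega$. By Theorem 2.3 and a union bound, a volume sample fails to be clean for row $i$ with probability at most
$$d(\ell+\omega)\le(1+2.1\xi)\rho+2\rho s\omega\le\bar\rho.$$
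The last step uses $s\ge1/\xi$ and $\omega\le(16s)^{-2}$.

By Chernoff's bound, the probability that at least half of the $k_m$ samples are not clean is at most $e^{-k_mh(\bar\rho)}\le\delta/(8m)$. Summing over $i$ proves part 2. ∎

## Appendix A. Recovery of the Seed

**Lemma A.1.** *Let $Y=M+S_0$ be an $(\ell,d)$-split with $d\ell\le1/19$. If $\|X-M\|_\infty\le\zeta$, then one iteration of Step 2 of Algorithm 1 produces $X^+$ with $\|X^+-M\|_\infty\le0.93\,\zeta$.*

*Proof.* Let $E=Z-M$. Outside the support of $S_0$, clipping is inactive and $E$ vanishes. Everywhere, $|E_{ij}|\le2\zeta$.

Let $\mathcal Z,\mathcal M,\mathcal E$ be the symmetric dilations of $Z,M,E$, so that, for instance, $\mathcal Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$. The absolute row sums of $\mathcal E$ are at most $2d\zeta=\lambda/4$. Hence also $\|\mathcal E\|_2\le\lambda/4$.

Write $\mathcal M=\Phi\Psi\Phi^T$, where $\Phi=\operatorname{diag}(W_M,V_M)$ and $\Psi$ is real, symmetric and invertible. The columns of $\Phi$ are orthonormal, and its rows have norm at most $\sqrt\ell$.

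Put $G=(\mathcal E+\mathrm i\lambda\,\mathrm{Id})^{-1}$, so that $G^T=G$. By the Neumann series, the absolute row sums of $G$ are at most $4/(3\lambda)$. Each row of $G\Phi$ therefore has norm at most $4\sqrt\ell/(3\lambda)$.

Next let $H=\Psi^{-1}+\Phi^TG\Phi$. Then $H=H_1-\mathrm iH_2$ with $H_1,H_2$ real symmetric, and
$$H_2=\lambda\Phi^T(\mathcal E^2+\lambda^2\mathrm{Id})^{-1}\Phi\succeq\frac{16}{17\lambda}\mathrm{Id}.$$
Since $|v^*Hv|\ge v^*H_2v$ for all complex $v$, the matrix $H$ is invertible and $\|H^{-1}\|_2\le17\lambda/16$. This bound does not involve the singular values of $M$.

The matrix $X^+$ is the upper right block of $f(\mathcal Z)$, where
$$f(x)=x-\lambda^2\operatorname{Re}\frac1{x+\mathrm i\lambda}=\frac{x^3}{x^2+\lambda^2}.$$
Woodbury's identity gives $(\mathcal Z+\mathrm i\lambda\,\mathrm{Id})^{-1}=G-G\Phi H^{-1}(G\Phi)^T$. Consequently,
$$f(\mathcal Z)-\mathcal M=f(\mathcal E)+\lambda^2\operatorname{Re}\big(G\Phi H^{-1}(G\Phi)^T\big).$$

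The entries of $f(\mathcal E)=\sum_{a\ge1}(-1)^{a-1}\lambda^{-2a}\mathcal E^{2a+1}$ are at most $2\zeta\sum_{a\ge1}16^{-a}=2\zeta/15$ in absolute value. Those of the second term are at most
$$\lambda^2\cdot\frac{16\ell}{9\lambda^2}\cdot\frac{17\lambda}{16}=\frac{136}9\,d\ell\,\zeta.$$
Finally, $\frac2{15}+\frac{136}{171}<0.93$. ∎

## Appendix B. Error Analysis and Proof of Theorem 3.2

### B.1. Voting

**Lemma B.1.** *Take the assumptions of Lemma 4.1 and let $\tau=\Lambda^4\omega$. If $\omega>0$, assume also (A3). With probability at least $1-3\delta/8$, the call $\mathrm{Vote}(D,J,\widehat V,k_m)$ changes only corrupted entries of $D(:,J_1)$, uses $O(mrk_m+s^3)$ operations, and gives*
$$\|\widehat C-L(:,J_1)\|_F\le\Lambda^6\omega.$$

*Proof.* Write $k=k_m$. For a row $i$, let $x=L(i,J_1)^T$ be the target and $x_t=T_ta_t$ the $t$-th interpolant.

**Part 1: Three events.** Each of the following fails with probability at most $\delta/8$.

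- (a) For every row, a majority of the $B_t$ are clean.
- (b) $\|\widehat V(B_t,:)^{-1}\|_2\le\Lambda$ for all $t$.
- (c) $\|u\|_\infty\le\Lambda|z^Tu|$ for every vector $u$ of the form $x_t-x$ or $(x_t-a_1)_Q$, over all $i,t,Q$.

For (a), this is Lemma 4.1. For (b), Theorem 2.3 and Markov's inequality bound the failure probability by $krs/\Lambda^2\le\delta/8$.

In (c) there are $2mkr\le2ms$ vectors, none of which depends on $z$. Given $u\ne0$, condition on all coordinates of $z$ except one at which $|u_q|$ is largest. The inequality then fails on an interval of length at most $2/\Lambda$, hence with probability at most $1/\Lambda$. The union bound gives $2ms/\Lambda\le\delta/8$.

Assume (a)–(c) from now on.

**Part 2: The winning interpolant.** Let $y=L(i,J)^T$ and $w=y-\widehat V\widehat V^Ty$. Lemma 4.1 gives $\|w\|_2\le\omega\sqrt s$, since either $\omega=0$ or $\|L\|_\infty\le1$.

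If $B_t$ is clean, then $a_t=y(B_t)$, and so $x_t-x=T_tw(B_t)-w(B_1)$. By (b),
$$|z^T(x_t-x)|\le\sqrt r\,(\Lambda+1)\,\omega\sqrt s\le\Lambda^2\omega.$$
The algorithm takes the median of the numbers $z^Tx_t$. By (a), more than half of them are within $\Lambda^2\omega$ of $z^Tx$, so the median is too. Now (c) yields
$$\|x_{t^*}-x\|_\infty\le\Lambda^3\omega.\tag{B.1}$$
This holds whether or not $B_{t^*}$ is clean.

**Part 3: The repair.** The test at a node $Q$ is $|z^T(x_{t^*}-a_1)_Q|\le\tau$. If $a_1$ has no corrupted entry in $Q$, then $(a_1)_Q=x_Q$. By (B.1), the tested quantity is then at most $r\Lambda^3\omega\le\tau$. Thus only nodes containing a corrupted entry can fail, and only corrupted entries are changed.

A changed entry has error at most $\Lambda^3\omega$ by (B.1). Any other entry lies in a visited node that passed. By (c), it is within $\Lambda\tau$ of the corresponding entry of $x_{t^*}$, so its error is at most $2\Lambda^5\omega$. The Frobenius bound follows from $2\sqrt{mr}\le\Lambda$.

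**Part 4: The cost.** Volume sampling takes $O(ksr^2)$ operations. Step 2 takes $O(kr^3)$. Both are $O(s^3)$. Reading the columns and finding the medians by linear-time selection takes $O(mrk)$.

The matrix $D(:,J_1)$ has at most $\alpha mr$ corrupted entries. By Part 3, at most $m+2\alpha mr\lceil\log_2r\rceil$ nodes are visited over all rows, and each visit costs $O(r)$. Since $h(\bar\rho)\le\frac12\log(1/\rho)\le1/\rho$, we have
$$\alpha r\log r\le\rho\log m\le k.$$
The repair therefore also costs $O(mrk)$. ∎

### B.2. CUR

**Proposition B.2.** *Under the assumptions of Lemma B.1, the following hold with probability at least $1-3\delta/4$. Steps 3–5 of Algorithm 1 cost $O(r(mk_m+nk_n)+s^3)$ operations and change only corrupted entries. If $\omega=0$, then $\widehat C\widehat U^{-1}\widehat R=L$. If $\omega=\varepsilon K^{-3}\Lambda^{-13}$, then $\|L-\widehat C\widehat U^{-1}\widehat R\|_F\le\varepsilon\sigma_r(L)$.*

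*Proof.* Assume the events (a)–(c) for both calls of Vote. Let $A_1$ be the first volume sample from $\widehat W$, so that $I_1=I(A_1)$. Set $C=L(:,J_1)$, $R=L(I_1,:)$ and $U=L(I_1,J_1)=M(A_1,B_1)$.

By (b), $\sigma_r(\widehat M(A_1,B_1))\ge\Lambda^{-2}\sigma_r(\widehat M)$. Together with (4.1) and Lemma 3.1, this gives
$$\sigma_r(U)\ge\big((1-\omega)\Lambda^{-2}-\omega\big)\sigma_r(M)\ge\Lambda^{-3}\sigma_r(L).$$
Hence $U$ is invertible, $I_1$ and $J_1$ have no repeated indices, and $L=CU^{-1}R$. The case $\omega=0$ now follows from Lemma B.1.

Otherwise put $\eta=\Lambda^6\omega$ and $g=K\Lambda^3$. The matrices $\widehat C-C$, $\widehat R-R$ and $\widehat U-U$ have Frobenius norm at most $\eta$. We have $\|U^{-1}\|_2\le g$ and $g\eta\le1/2$, so $\widehat U$ is invertible and $\|\widehat U^{-1}\|_2\le2g$. Also $\|C\|_2\le1$ and $\|\widehat R\|_2\le2$. Now
$$\widehat C\widehat U^{-1}\widehat R-L=(\widehat C-C)\widehat U^{-1}\widehat R+C\widehat U^{-1}(U-\widehat U)U^{-1}\widehat R+CU^{-1}(\widehat R-R).$$
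The Frobenius norm of the right side is at most
$$4g\eta+4g^2\eta+g\eta\le9K^2\Lambda^{12}\omega\le\varepsilon/K\le\varepsilon\sigma_r(L).$$
∎

*Proof of Theorem 3.2.* Work on the event of Lemma 3.1. We have $d\ell\le\frac{51}{49}\cdot\frac1{20}<\frac1{19}$ and $\|M\|_\infty\le1$. By Lemma A.1, the inequality $\|X-M\|_\infty\le\zeta$ holds throughout Step 2.

That step ends after $O(\log(K\Lambda/\varepsilon))$ iterations, each of cost $O(s^3)$. At termination,
$$\|\widehat M-M\|_2\le2\|X-M\|_2\le\frac{2s\omega}{K\Lambda^2}\le\omega\sigma_r(M).$$
Thus (4.1) holds and Proposition B.2 applies. The total failure probability is at most $\delta/4+3\delta/4=\delta$. ∎

## Appendix C. Exact Recovery and Proof of Theorem 3.3

**Lemma C.1.** *Let $Y=M+S_0$ be an $(\ell,d)$-split with $d\ell\le1/(48\log(32r))$. Let $q=\lceil2s\ell\log(32r)\rceil$, and draw $A,B\in[s]^q$ independently and uniformly. Then for each $(i,j)$,*
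$$\mathbb P\big(Y(i,B)\,Y(A,B)^\dagger\,Y(A,j)=M_{ij}\big)\ge3/4.$$

*Proof.* Since $s\ell\ge\|W_M\|_F^2\ge1$, we have $qd/s\le3d\ell\log(32r)\le1/16$. Call a row $u$ *good* if $S_0(u,B)=0$. Row $i$ fails to be good with probability at most $1/16$.

Let $w_u=W_M(u,:)^T$. For each column $v$, put
$$F_v=\sum_{u:\,S_0(u,v)\ne0}w_uw_u^T.$$
Then $\|F_v\|_2\le d\ell$ and $\frac1s\sum_vF_v\preceq\frac ds\mathrm{Id}$. By Theorem 2.2,
$$\mathbb P\Big(\Big\|\sum_{t=1}^qF_{B(t)}\Big\|_2\ge\frac12\Big)\le r(e/8)^{1/(2d\ell)}\le\frac1{32}.$$
Outside this event, $\sum_{u\text{ good}}w_uw_u^T\succeq\frac12\mathrm{Id}$. Condition on such a $B$. By Theorem 2.2 again, the vectors $w_u$ with $u$ good and in $A$ span $\mathbb R^r$, except with probability $re^{-q/(2s\ell)}\le1/32$.

So with probability at least $7/8$, row $i$ is good and $M(i,:)=x^TM(A,:)$ for some $x$ supported on good rows. In that case $x^TS_0(A,B)=0$ and $Y(i,B)=x^TY(A,B)$.

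Symmetrically, with probability at least $7/8$ there is a $y$ with $M(:,j)=M(:,B)y$ and $Y(A,j)=Y(A,B)y$. When both events occur,
$$Y(i,B)Y(A,B)^\dagger Y(A,j)=x^TY(A,B)y=x^TM(A,B)y=M_{ij}.$$
∎

*Proof of Theorem 3.3.* On the event of Lemma 3.1, Lemma C.1 applies because $\frac{51}{49}\cdot\frac1{50}<\frac1{48}$. Define $\widehat M$ as the entrywise median of $\lceil8\log(s^2/\delta)\rceil$ independent copies of $Y(:,B)Y(A,B)^\dagger Y(A,:)$. By Hoeffding's inequality and a union bound over the $s^2$ entries, $\widehat M=M$ with probability at least $1-\delta$.

Since $d\ge1$, we have $q\le s$. Each copy therefore costs $O(s^3)$, with the pseudoinverse computed from a rank factorization. The bases in Step 3 are found by Gram–Schmidt. Proposition B.2 with $\omega=0$ completes the proof. ∎

## Appendix D. Proofs of the Optimality Results

Both lower bounds use a random input that is admissible with probability $1-o(1)$. By averaging, it suffices to show that every deterministic algorithm within the budget succeeds with probability $o(1)$, uniformly over algorithms.

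The *transcript* is the list of positions and values read. For a deterministic algorithm, a feasible transcript occurs exactly when $D$ has those values at those positions. Therefore disjoint groups of entries that are independent under the prior, together with their hidden variables, remain independent given the transcript.

Let $b=\lceil n/(\mu r)\rceil\le2n/(\mu r)$. Since $\mu\ge2$, there are disjoint sets $G_1,\dots,G_r\subseteq[n]$ of size $b$. Let $G\in\{0,1\}^{n\times r}$ have their indicators as columns. Then $G/\sqrt b$ has orthonormal columns and squared row norms at most $\mu r/n$.

### D.1. Entries

*Proof of Theorem 3.4.* If $\alpha\ge n^{-3/5}$, put $p=\rho/4$ and $k=\log n/(6\log(1/p))$. Otherwise put $p=k=0$, with the convention $0^0=1$. In both cases $p^k\ge n^{-1/6}$.

The ratio $\log n/\log(1/\rho)$ is at most $12k$ in the first case, since $\rho\le1/4$. It is at most $10$ in the second, since $\rho<n^{-1/10}$. The budget is therefore at most $\frac12nr\max\{1,k\}$.

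**Part 1: The input.** Let the columns of $F_0\in\{0,1\}^{n\times r}$ be indicators of disjoint sets of size $\lfloor n/r\rfloor$. Let $\Theta\in\{0,1\}^{n\times r}$ have independent entries with mean $\beta=n^{-2/3}/r$. Set
$$F=F_0+\Theta/3,\qquad L=FG^T.$$
Call $\{i\}\times G_q$ a *cell*, and call it *active* if $\Theta_{iq}=1$. In an active cell, each entry of $S$ independently equals $-1/3$ with probability $p$. All other entries of $S$ vanish. Thus a corrupted entry looks as if its cell were inactive.

With probability $1-o(1)$, at most $2n^{1/3}$ cells are active and no two share a row. Then $\|\Theta\|_2^2=o(n/r)$, so all singular values of $F$ are $(1+o(1))\sqrt{n/r}$. The rows of $F$ have norm at most $4/3$, so the rows of $W_L$ have squared norm at most $(16/9+o(1))r/n$. This gives (A1) and $\kappa(L)=1+o(1)$.

If $p=0$, then (A2) is trivial. Otherwise $\alpha n\ge n^{2/5}$, and each column of $S$ has at most $2n^{1/3}\le\alpha n$ nonzero entries. The count in a row with an active cell is binomial with mean $pb\le\alpha n/2$. Chernoff's bound gives (A2) with probability $1-o(1)$.

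Distinct values of $\Theta$ give matrices $L$ at spectral distance at least $\sqrt b/3$. On the event above, $\sigma_r(L)/(7\sqrt n)<\sqrt b/6$. Rounding a successful output to the nearest candidate therefore identifies $\Theta$.

**Part 2: The posterior.** At most $nr/2$ cells have more than $k$ entries read. Call a cell *exposed* if an entry read in it differs from $F_0G^T$. Exposed cells are active. So with probability $1-o(1)$, at least $nr/4$ cells are unexposed and have at most $k$ entries read.

If such a cell has $t$ entries read, its conditional probability of being active is
$$\frac{\beta p^t}{1-\beta+\beta p^t}\in[\beta n^{-1/6},\,\beta].$$
The cells are conditionally independent and $\beta\le1/2$. Any guess of $\Theta$ is thus correct with conditional probability at most
$$(1-\beta n^{-1/6})^{nr/4}\le\exp(-n^{1/6}/4).$$
∎

*Proof of Corollary 3.5.* The lower bound is Theorem 3.4, after rescaling its input by a deterministic factor so that (A3) holds.

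For the upper bound, apply Theorem 3.2 with $\xi=1/50$, $\delta=1/n$ and the valid sparsity bound $\max\{\alpha,n^{-3/10}\}$. Stop the algorithm if it exceeds its operation bound. The seed term is $O(n^{9/10}\log^4n)=o(n)$.

For $\rho\le1/20$ we have $4\bar\rho\le\sqrt\rho$, so $h(\bar\rho)\ge\frac14\log(1/\rho)$. If $\alpha$ was not enlarged, this gives $k_n=O(1+\log n/\log(1/\rho))$. If it was enlarged, the new value of $\rho$ is at most $n^{-1/20}$, and $k_n=O(1)$. ∎

### D.2. Columns

The following is a form of the rank-sparsity uncertainty principle [6, 14].

**Lemma D.1.** *If $d\ell<1/4$, a matrix has at most one $(\ell,d)$-split.*

*Proof.* Let $M,M'$ be the low-rank parts of two splits, and let $\Delta=M-M'$. Each row and column of $\Delta$ has at most $2d$ nonzero entries.

Let $P$ project orthogonally onto the column space of $M$, and $P'$ onto the row space of $M'$. Then $(\mathrm{Id}-P)\Delta(\mathrm{Id}-P')=0$, so $\Delta=P\Delta+(\mathrm{Id}-P)\Delta P'$. The two terms are orthogonal in the Frobenius inner product.

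A principal submatrix of $P$ or $P'$ of order at most $2d$ has trace at most $2d\ell$, hence norm at most $2d\ell$. Applying this to the columns and rows of $\Delta$ gives
$$\|\Delta\|_F^2\le\|P\Delta\|_F^2+\|\Delta P'\|_F^2\le4d\ell\,\|\Delta\|_F^2.$$
Therefore $\Delta=0$. ∎

*Proof of Theorem 3.6.* **Part 1.** Take $\xi=\delta=1/\log n$. Then $s=n^{o(1)}$ and $rk_n=(1+o(1))q^*$. For large $n$ we also have $d\ell<1/4$. By Lemmas 3.1 and D.1, the seed $Y$ determines $M$ with probability $1-o(1)$. Proposition B.2 with $\omega=0$ then recovers $L$. The last assertion is Theorem 3.2 with the same parameters.

**Part 2.** Let $L=\operatorname{diag}(\theta)GG^T$, where the $\theta_i$ for $i\in\bigcup_qG_q$ are independent uniform signs and the other $\theta_i$ vanish. This matrix satisfies (A1), and all its nonzero singular values equal $b$.

Obtain $D$ by flipping the sign of each nonzero entry independently with probability $p=(1-1/\log n)\rho$. The expected number of flips in a row or column is at most $(1-1/\log n)(\alpha n+1)$. Since $\alpha n=n^{1-o(1)}$, Chernoff's bound gives (A2) with probability $1-o(1)$.

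Distinct sign vectors give matrices at spectral distance at least $2\sqrt b$, while $b/(7\sqrt n)<\sqrt b$. A successful output therefore identifies $\theta$.

Let $k$ be the least even integer that is at least $(1-\gamma)\log n/h(\rho)$. When the algorithm stops, some set $G_q$ has had at most $k$ columns read. Reveal extra columns in every set with fewer than $k$ until it has $k$. Some set then has exactly $k$ columns revealed.

To handle adaptivity, generate the flips as entries are revealed. Draw independent signs $\chi_{i,t}$ for $t\le k$ in advance, each equal to $-1$ with probability $p$. When the $t$-th distinct column of $G_q$ is revealed, with $t\le k$, give each still unseen entry in a row $i\in G_q$ the value $\theta_i\chi_{i,t}$. All other flips use fresh randomness. This produces the correct joint law of $\theta$ and the transcript.

Call row $i$ *tied* if $\sum_{t\le k}\chi_{i,t}=0$. Rows are tied independently, each with probability
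$$\binom k{k/2}\big(p(1-p)\big)^{k/2}\ge\frac{e^{-kh(p)}}{k+1}=n^{-1+\gamma-o(1)}.$$
Since $b=n^{1-o(1)}$, Chernoff's bound shows that with probability $1-o(1)$ every $G_q$ contains at least $2n^{\gamma/2}$ tied rows.

In a set with exactly $k$ columns revealed, at least $n^{\gamma/2}$ tied rows were then never read as rows. Each of them shows equally many entries $+1$ and $-1$. Given any transcript with that many balanced rows, their signs $\theta_i$ are independent and uniform. The success probability is therefore at most $2^{-n^{\gamma/2}}+o(1)$. ∎
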